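# Self-Stabilizing Primal-Dual Approximation via Proportional Offers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Emek, Gil, and Harlev gave a self-stabilizing $2(1+\varepsilon)$-approximation algorithm for minimum weight vertex cover that converges in $O(\log\Delta/(\varepsilon\log\log\Delta))$ synchronous rounds, where $\Delta$ is the maximum degree. We give a simpler proof of this theorem. Each node offers its unused weight to its edges in proportion to their latest dual increments, and each edge accepts the smaller of its two offers. Recovery from faults follows from one inequality, and the runtime from one application of the AM–GM inequality. We also give short proofs of their two companion theorems. For $0<\varepsilon\le1$, we obtain the following deterministic self-stabilizing algorithms.

- A $2(1+\varepsilon)$-approximation for minimum weight vertex cover in $O(\log\Delta/\log\log\Delta+\sqrt{\log\Delta}/\varepsilon)$ rounds, without identifiers. Messages of $O(\log n)$ bits suffice if the weights are polynomially bounded integers and $1/\varepsilon$ is polynomially bounded.
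- A $\Delta$-approximation for maximum weight independent set in $O(\Delta+\log^*n)$ rounds. Like the original, it uses a known coloring algorithm that needs identifiers and the values of $n$ and $\Delta$.
- A $(2\rho+1)(1+\varepsilon)$-approximation for minimum weight dominating set in $O((\log\Delta)/\varepsilon)$ rounds, when the nodes know a bound $\rho$ on the arboricity.

**Keywords and phrases** self-stabilization, vertex cover, primal-dual, proportional response

## 1 Introduction

A distributed algorithm is *self-stabilizing* [9] if it reaches a correct output whatever the initial content of its memory. Such an algorithm survives any burst of transient faults, but its analysis can assume nothing about how the execution began.

Emek, Gil, and Harlev [11] showed that linear programming duality is well suited to this difficulty, since a dual solution is a certificate of quality that the nodes can inspect and repair locally. Their leading result [11, Theorem 4.1] applies this idea to the vertex cover algorithm of Bar-Yehuda, Censor-Hillel, and Schwartzman [5]. The resulting algorithm has three-valued primal variables, three consistency checks, three message types, and a budget mechanism driven by possibly outdated counts of undecided neighbors. Its proof establishes recovery in three successive claims, and then shows that each node keeps either losing undecided neighbors or gaining dual load.

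In this paper, we prove that theorem with an update rule that needs much less machinery. A node keeps two numbers per edge, and it stores no primal decision and no count of undecided neighbors. The whole analysis, in Section 4.1, consists of two short claims and weak duality. It invokes no fault-free algorithm and no compiler, and the rounding needed for short messages is part of the rule that we analyze. Sections 4.2 and 4.3, which are independent of Section 4.1, treat the other two theorems of [11].

### 1.1 Model

We use the synchronous message passing model of [11]. The network is a graph $G=(V,E)$ with $n$ nodes, maximum degree $\Delta\ge1$, and weights $w:V\to\mathbb R_{\ge0}$. We write $E(v)$ for the edges incident on $v$, $N(v)$ for its neighbors, and $N^+(v)=N(v)\cup\{v\}$. The incorruptible input of $v$ consists of $w(v)$, a port numbering, and a parameter $\varepsilon\in(0,1]$. Any further input is listed in the relevant theorem.

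In each round $t=1,2,\dots$, every node computes, then sends messages to its neighbors, and then receives theirs. All registers hold non-negative numbers. Their initial values are arbitrary, including those of the registers that store the last received messages. An algorithm *converges* to a solution within $T$ rounds if, from every initial state, the set $\{v:\texttt{out}(v)=1\}$ is such a solution at the end of round $T$ and never changes afterwards. When we count bits, registers have a fixed format and faults corrupt only their content.

Logarithms are to base 2 unless indicated otherwise. In asymptotic bounds, $\Delta$ stands for $\max\{\Delta,4\}$.

### 1.2 Related Work

The fault-free $O(\log\Delta/(\varepsilon\log\log\Delta))$ bound is due to [5]. For constant $\varepsilon$, its dependence on $\Delta$ is optimal [13], although randomized algorithms can be faster when $\Delta$ is large relative to $n$ [8]. The compiler of Awerbuch and Varghese [3] (see also [14]) makes the algorithm of [5] self-stabilizing by storing and exchanging its entire history. That route still needs the analysis of [5], and it multiplies the message size by a bound on the runtime. The result of [11] avoids this overhead.

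Our vertex cover algorithm draws on several earlier ideas.

- Raising an edge by the smaller of two offers, and outputting the nearly tight nodes, goes back to Khuller, Vishkin, and Young [12], whose offers are uniform (see also [1]).
- The closest fault-free algorithm is that of Ben-Basat, Even, Kawarabayashi, and Schwartzman [7], in which the *increments* of the dual variables grow geometrically. It uses a multiplier tuned to the degrees, "raise" and "stuck" votes, and node levels. Our rule is a version of this idea that needs none of the three.
- Dividing a budget in proportion to the previous round's returns is known in market dynamics as *proportional response* [15].
- Keeping multiplicatively updated variables above a floor, so that they recover from a bad start, appears in [2] and in the dominating set algorithm of [11].
- Reconciling two copies of a dual variable by their minimum, and resetting an overloaded node, are taken from [11].

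What is new here, to our knowledge, is the proportional rule for vertex cover with its AM–GM analysis, and the convergence argument of Section 4.3. The approximation arguments of Sections 4.2 and 4.3 come from [4] and [10], respectively, and are included in full.

## 2 Preliminaries

**Weak duality.** An *edge packing* is a vector $y\in\mathbb R^E_{\ge0}$ with $\sum_{e\in E(v)}y_e\le w(v)$ for every $v$. Every vertex cover $C$ satisfies
$$\sum_{e\in E}y_e\le\sum_{v\in C}\sum_{e\in E(v)}y_e\le w(C).$$
The same double counting shows that if $y\in\mathbb R^V_{\ge0}$ has $\sum_{u\in N^+(v)}y_u\le w(v)$ for every $v$, then $\sum_u y_u$ is at most the weight of every dominating set.

**Rounding.** For $x>0$, let $\lfloor x\rfloor_2$ be the largest number $2^i$, $i\in\mathbb Z$, that does not exceed $x$. Thus $x/2<\lfloor x\rfloor_2\le x$.

## 3 Our Technique

Suppose that the dual variables at node $v$ have just grown by a total of $D$, leaving $r$ units of its weight unused. If $v$ divides $r$ in proportion to these increments, then it offers each edge $r/D$ times that edge's last increment. A small $D$ therefore lets the increments grow quickly. On the other hand, $D$ cannot be large very often, because its values over all rounds add up to at most $w(v)$.

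Quantitatively, while an edge stays uncovered, its increment is multiplied by $T$ factors whose reciprocals sum to $O(1/\varepsilon)$. By AM–GM, their product is at least $(\Omega(\varepsilon T))^T$. The increment has room to grow only by a factor of $O(\Delta/\varepsilon)$, and this bounds $T$.

Self-stabilization needs two further observations. First, a node never offers more than it has, so an overload can occur only in the first round. Second, a node always offers a constant fraction of an even share, so a corrupted start cannot leave an increment too small.

## 4 Results

### 4.1 Minimum Weight Vertex Cover

A *vertex cover* is a set of nodes that meets every edge. The goal is to find one of minimum weight.

▶ **Theorem 4.1.** *For every $\varepsilon\in(0,1]$, there is a deterministic self-stabilizing algorithm that converges to a $2(1+\varepsilon)$-approximate minimum weight vertex cover in*
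$$O\!\left(\frac{\log\Delta}{\log\log\Delta}+\frac{\sqrt{\log\Delta}}{\varepsilon}\right)\subseteq O\!\left(\frac{\log\Delta}{\varepsilon\log\log\Delta}\right)$$
*rounds. Its rule uses no identifiers and neither $n$ nor $\Delta$. If the weights are integers in $[0,W]$, then registers and messages of $O(\log(W\Delta/\varepsilon))$ bits suffice.*

**Overview of the algorithm.** Let $\eta=\varepsilon/(1+\varepsilon)$. For each edge $e=\{u,v\}$, node $v$ keeps a dual value $v.y_e$ and an *offer* $v.o_e$. In the code, $u.y_e$ and $u.o_e$ are the values last received from $u$, and $0/0$ is read as $0$. A node is *tight* in a round if it passes the test in line 4.

**Algorithm 1** One round at node $v$.

1. For each $e=\{u,v\}\in E(v)$, set $\delta_e\gets\min\{v.o_e,u.o_e\}$ and $v.y_e\gets\min\{v.y_e,u.y_e\}+\delta_e$.
2. If $\sum_{e\in E(v)}v.y_e>w(v)$, set every $v.y_e$ to $0$.
3. Let $r=w(v)-\sum_{e\in E(v)}v.y_e$ and $D=\sum_{e\in E(v)}\delta_e$.
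4. If $r\le\eta\,w(v)$, set $\texttt{out}(v)\gets1$ and set every $v.o_e$ to $0$.
5. Otherwise, set $\texttt{out}(v)\gets0$ and, for each $e\in E(v)$,
$$v.o_e\gets\left\lfloor\frac r2\cdot\max\left\{\frac1{\deg(v)},\frac{\delta_e}{D}\right\}\right\rfloor_2 .$$
6. Send $(v.y_e,v.o_e)$ over each $e\in E(v)$.

**Analysis.** The first claim is the only place where faults play a role.

▷ **Claim 4.2.** In every round $t\ge2$, the endpoints of each edge $e$ compute the same increment $\delta_t(e)$ and the same dual value $y_t(e)$, and $y_t$ is an edge packing. For $t\ge3$, we have $y_t(e)=y_{t-1}(e)+\delta_t(e)$.

*Proof.* Line 2 ensures that $r\ge0$. Bounding the maximum in line 5 by a sum shows that the offers of $v$ total at most $r$. Hence every round, including the first, ends with
$$\sum_{e\in E(v)}(v.y_e+v.o_e)\le w(v).$$
In the next round, line 1 gives $v.y_e$ a value no larger than the old $v.y_e+v.o_e$, so line 2 does nothing. The received values are now genuine and line 1 is symmetric, so the two endpoints obtain the same results. From round 3 on, the two old dual values in line 1 both equal $y_{t-1}(e)$. ◁

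Let $r_t(v)$ and $D_t(v)$ be the values of $r$ and $D$ at $v$ in round $t$. By Claim 4.2,
$$r_t(v)=r_{t-1}(v)-D_t(v)\qquad(t\ge3).\tag{1}$$
In particular, a node that is tight in some round $t\ge2$ stays tight.

▷ **Claim 4.3.** Let $T\ge1$ be an integer. If some edge has no tight endpoint in round $T+2$, then $(\eta T/8)^T\le2\Delta/\eta$.

*Proof.* Let $e=\{u,v\}$ be such an edge, and let $\mu=\min\{w(u),w(v)\}$. In rounds $2,\dots,T+2$, each endpoint $x$ has $r_t(x)>\eta\,w(x)$ and executes line 5. Nodes of weight zero are always tight, so $\mu>0$.

Each offer made to $e$ by $x$ in these rounds lies between $\eta\,w(x)/(4\Delta)$ and $w(x)/2$. Therefore
$$\frac{\eta\mu}{4\Delta}\le\delta_t(e)\le\frac\mu2\qquad(3\le t\le T+3).\tag{2}$$
For $3\le t\le T+2$, the offer of $x$ is also at least $\delta_t(e)\,r_t(x)/(4D_t(x))$. Consequently,
$$\delta_{t+1}(e)\ge\frac{\delta_t(e)}{4a_t},\qquad\text{where}\quad a_t=\frac{D_t(u)}{r_t(u)}+\frac{D_t(v)}{r_t(v)}>0.\tag{3}$$
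By (1), the values $D_t(x)$ in these $T$ rounds sum to at most $w(x)$. Since $r_t(x)>\eta\,w(x)$, we get $\sum_ta_t\le2/\eta$. Now (2), (3), and the AM–GM inequality give
$$\frac{2\Delta}\eta\ \ge\ \frac{\delta_{T+3}(e)}{\delta_3(e)}\ \ge\ \prod_{t=3}^{T+2}\frac1{4a_t}\ \ge\ \left(\frac{T}{4\sum_ta_t}\right)^{T}\ \ge\ \left(\frac{\eta T}8\right)^T.\qquad◁$$

**Proof of Theorem 4.1.** For $z\ge2$, let $T=\lceil8z/\eta+\log_z(2\Delta/\eta)\rceil$. Then $(\eta T/8)^T>z^T>2\Delta/\eta$. By Claim 4.3, the set $C$ of nodes that are tight in round $T+2$ is a vertex cover. Since $\eta\ge\varepsilon/2$, we have $T=O(z/\varepsilon+\log\Delta/\log z)$, and $z=2\sqrt{\log\Delta}$ yields the stated runtime.

From then on, every edge receives a zero offer in every round. The edge packing $y=y_{T+2}$ therefore never changes again, and neither does $C$. Each $v\in C$ has $\sum_{e\in E(v)}y_e\ge(1-\eta)w(v)=w(v)/(1+\varepsilon)$. By weak duality,
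$$w(C)\le(1+\varepsilon)\sum_{v\in C}\sum_{e\in E(v)}y_e\le2(1+\varepsilon)\sum_{e\in E}y_e\le2(1+\varepsilon)\,\mathrm{OPT}.$$

Finally, suppose that the weights are integers in $[0,W]$, and let $b=\lceil\log(4\Delta/\eta)\rceil$. Every nonzero offer is a power of two between $\eta/(4\Delta)$ and $W$, hence a multiple of $2^{-b}$. Dual values are formed only by minima, sums, and resets, and they are at most $W$ after line 2. Thus the algorithm runs exactly on fixed-point registers that hold multiples of $2^{-b}$ in $[0,W]$, whatever their initial content. A message consists of two such numbers. ◀

▶ **Remark 4.4.** Although Theorem 4.1 does not need it, the same algorithm has a logarithmic dependence on $1/\varepsilon$. In the proof of Claim 4.3, put $\ell_t=\sum_{x\in e}\ln(r_{t-1}(x)/r_t(x))$. By (1), $1+a_t\le\exp(\ell_t)$, so $a_t\le\ell_t\exp(\ell_t)$. The sum of the $\ell_t$ telescopes to at most $2\ln(1/\eta)$. Applying AM–GM to the $\ell_t$ gives
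$$\left(\frac{T}{8\ln(1/\eta)}\right)^T\le\frac{2\Delta}{\eta^3}.$$
Hence the runtime is $O(z\log(2/\varepsilon)+\log\Delta/\log z)$ for all $z\ge2$ simultaneously. This matches, for graphs, the fault-free bound of [7, Theorem 4.8].

### 4.2 Maximum Weight Independent Set

An *independent set* is a set of pairwise non-adjacent nodes. The goal is to find one of maximum weight.

▶ **Theorem 4.5** (cf. [11, Theorem 4.7]). *If the nodes have unique $O(\log n)$-bit identifiers and know $n$ and $\Delta$, then a deterministic self-stabilizing algorithm converges to a $\Delta$-approximate maximum weight independent set in $O(\Delta+\log^*n)$ rounds.*

As in [11], we use the following result of Barenboim, Elkin, and Goldenberg [6]. Under these assumptions, a deterministic self-stabilizing algorithm converges to a fixed proper coloring $c:V\to\{1,\dots,\Delta+1\}$ in $O(\Delta+\log^*n)$ rounds.

**Overview of the algorithm.** The algorithm is that of [4, 11], and it runs alongside the coloring algorithm. We analyze it by the local-ratio accounting of [4], which avoids constructing and repairing a dual solution. Let $S(v)$ and $L(v)$ be the neighbors of $v$ whose colors are smaller and larger than $c(v)$, respectively.

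**Algorithm 2** One round at node $v$.

1. Set $p(v)\gets\max\{0,\ w(v)-\sum_{u\in S(v)}p(u)\}$.
2. Set $\texttt{out}(v)\gets1$ if $p(v)>0$ and $\texttt{out}(u)=0$ for all $u\in L(v)$. Otherwise, set $\texttt{out}(v)\gets0$.
3. Send $c(v)$, $p(v)$, and $\texttt{out}(v)$ to all neighbors.

**Proof of Theorem 4.5.** Once the colors are fixed, induction on increasing color shows that all values $p(v)$ are fixed within $O(\Delta)$ rounds. Induction on decreasing color then shows the same for the outputs. The final output set $X$ is independent by line 2.

For $I\subseteq V$, define
$$P(I)=\sum_{v\in I}\Big(p(v)+\sum_{u\in S(v)}p(u)\Big)=\sum_{u\in V}p(u)\,\big|I\cap(\{u\}\cup L(u))\big|.$$
By line 1, $w(I)\le P(I)$. Also $w(X)=P(X)$, because $p$ is positive on $X$. An independent set $I$ meets each $\{u\}\cup L(u)$ in at most $\Delta$ nodes. By line 2, $X$ meets this set whenever $p(u)>0$. Hence $w(I)\le\Delta\sum_up(u)\le\Delta\,w(X)$. ◀

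**Message size.** For integer weights in $[0,W]$, Algorithm 2 adds $O(\log(W\Delta+1))$ bits to the messages of the coloring algorithm.

### 4.3 Minimum Weight Dominating Set in Bounded Arboricity Graphs

A *dominating set* is a set of nodes that meets every $N^+(u)$. A graph has *arboricity* at most $\rho$ if its edges can be partitioned into $\rho$ forests. Orienting each tree toward a root then gives an orientation with out-degrees at most $\rho$.

▶ **Theorem 4.6** (cf. [11, Theorem 4.11]). *Let $\varepsilon\in(0,1]$, and suppose that the nodes know an integer bound $\rho\ge1$ on the arboricity. Then a deterministic self-stabilizing algorithm converges to a $(2\rho+1)(1+\varepsilon)$-approximate minimum weight dominating set in $O((\log\Delta)/\varepsilon)$ rounds.*

**Overview of the algorithm.** Dory, Ghaffari, and Ilchi [10] raise a dual variable geometrically at each node until that node is dominated. The history of such a variable is described by one integer, the level at which it stops. We recompute these levels in every round. This is the idea of [3] with each history compressed into a single number, and it needs no resets.

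Let $\lambda=1/((2\rho+1)(1+\varepsilon))$ and $m(u)=\min_{x\in N^+(u)}w(x)$. Nodes recompute $m$ and resend $w$ and $m$ in every round, so these values are correct after $O(1)$ rounds. Node $v$ caps each received $m(u)$ at $w(v)$, which does not affect correct values. For a vector $k\in\mathbb Z_{\ge0}^V$ of *levels* and an integer $j\ge0$, define
$$F_v(k,j)=\sum_{u\in N^+(v)}\lambda\,m(u)\,(1+\varepsilon)^{-\max\{k_u,j\}},$$
$$\sigma_v(k)=\min\Big\{j\ge0: F_v(k,j+1)\le\frac{w(v)}{1+\varepsilon}\Big\}.$$
Since $m(u)\le w(v)$ for $u\in N^+(v)$, we always have $\sigma_v(k)\le K:=\lceil\log_{1+\varepsilon}(\Delta+1)\rceil$. Since $F_v$ is non-increasing in $j$, every integer $i\ge1$ satisfies
$$\sigma_v(k)\ge i\iff F_v(k,i)>w(v)/(1+\varepsilon).\tag{4}$$

**Algorithm 3** One round at node $v$.

1. Using only values from the previous round, set $s_v\gets\sigma_v(k)$ and $k_v\gets\max_{u\in N^+(v)}s_u$.
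2. If $k_v=0$, *select* the first node of weight $m(v)$ in $N^+(v)$, taking $v$ first and then its neighbors in port order.
3. Set $\texttt{out}(v)\gets1$ if $s_v\ge1$ or $v$ was selected in the previous round. Otherwise, set $\texttt{out}(v)\gets0$.
4. Send $s_v$ and $k_v$ to each neighbor, with a bit saying whether that neighbor is selected.

**Analysis.** Once the values $m(u)$ are correct, any two consecutive rounds transform $k$ into $\Phi(k)$, where $\Phi(k)_u=\max_{v\in N^+(u)}\sigma_v(k)$.

▷ **Claim 4.7.** The map $\Phi^{K+1}$ is constant.

*Proof.* Write $k\sim_jk'$ if $\max\{k_u,j\}=\max\{k'_u,j\}$ for all $u$. Any two vectors in the image of $\Phi$ are related by $\sim_K$.

Suppose that $k\sim_jk'$ with $j\ge1$. Then $F_v(k,i)=F_v(k',i)$ for all $v$ and all $i\ge j$. By (4), $\sigma(k)\sim_{j-1}\sigma(k')$, and taking maxima gives $\Phi(k)\sim_{j-1}\Phi(k')$. Thus $K$ further applications of $\Phi$ lead from $\sim_K$ to $\sim_0$, which is equality. ◁

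**Proof of Theorem 4.6.** By Claim 4.7, the vector $k$ has the same value in all rounds after the first $2K+O(1)=O((\log\Delta)/\varepsilon)$. The values $s_v$ and the outputs become fixed $O(1)$ rounds later. Consider these final values, let $X$ be the output set, and let $A=\{v:s_v\ge1\}$. A node $u$ is dominated by $A$ exactly when $k_u\ge1$, and otherwise it selects a node that dominates it. So $X$ is a dominating set.

Put $y_u=\lambda\,m(u)(1+\varepsilon)^{-k_u}$. Since $k_u\ge s_v$ for all $u\in N^+(v)$,
$$\sum_{u\in N^+(v)}y_u=F_v(k,s_v)\le(1+\varepsilon)F_v(k,s_v+1)\le w(v).$$
Hence $\sum_uy_u\le\mathrm{OPT}$ by weak duality. For $v\in A$, (4) shows that the left-hand side exceeds $w(v)/(1+\varepsilon)=(2\rho+1)\lambda\,w(v)$.

The remaining count follows [10]. Fix an orientation with out-degrees at most $\rho$. A node $v\in A$ and each of its out-neighbors have $y$-value at most $\lambda\,w(v)$, so the in-neighbors of $v$ have total $y$-value at least $\rho\lambda\,w(v)$. Each such in-neighbor $u$ has $k_u\ge1$ and is counted for at most $\rho$ nodes $v$. Therefore $\lambda\,w(A)\le\sum_{u:k_u\ge1}y_u$.

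A node $u$ with $k_u=0$ selects a node of weight $m(u)=y_u/\lambda$. Altogether, $\lambda\,w(X)\le\sum_uy_u\le\mathrm{OPT}$. ◀

**Message size.** The levels can be stored as integers in $[0,K]$. For integer weights in $[0,W]$, messages therefore have $O(\log(W\Delta/\varepsilon+1))$ bits.

## 5 Discussion

In Algorithm 1, the growth rate $z$ that balances the two terms of the runtime occurs only in the analysis. The algorithm has no phases and no tuned multiplier that a fault could disturb, which is why recovery is so easy to prove. The analysis does rely on synchrony, since both endpoints of an edge must add the same increment. It would be interesting to find an equally simple rule for asynchronous schedulers.
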